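# TAILS AND GERMS DETERMINE THE REACH OF DELETION RIGIDITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a finite alphabet with at least three labels, an exact sampler that keeps its output whenever another label is deleted must have the joint law of shared Gumbel sampling. How much of this rigidity survives on an infinite space, if the only regularity assumed is joint measurability? We give exact answers for random inputs, with matching counterexamples. On a countable alphabet, every deletion-optimal sampler is a race in which the clock of label $i$ depends on the input only through the tail of $(p_n/p_i)_n$. It follows that the sampler is Gumbel on a comeager set. For a fully supported prior on positive distributions, all such samplers are Gumbel almost everywhere if and only if these tails are trivial. Dirichlet priors satisfy this condition, whereas stick-breaking Pitman–Yor priors with positive discount do not. On a cube, we construct a sampler that is optimal under every Borel deletion, yet has less agreement than Gumbel on every pair of distinct positive $C^1$ densities. For priors on positive continuous densities, we characterize when optimality under dyadic deletions forces the Gumbel law almost everywhere. With Matérn Gaussian log-densities, it does so exactly when the smoothness parameter is at most one.

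## 1 INTRODUCTION

A sampler with a shared seed specifies what would have been drawn had the input distribution been different. A natural requirement is that removing an outcome which was not drawn should leave the draw unchanged. Anonymous (2027) proves that this requirement, called deletion optimality, singles out shared Gumbel sampling on finite alphabets with at least three labels. For countable alphabets, that work gives counterexamples and recovers uniqueness by assuming continuity under truncation.

These results leave the extent of the failure undetermined. The counterexamples could be exceptional, or they could affect almost every input of a statistical model. It is also unclear whether a similar characterization holds for densities, where Gumbel sampling becomes a Poisson race. How far does deletion optimality determine the coupling without a continuity assumption?

We answer this question for priors on inputs. Call a prior *rigid* if every deletion-optimal sampler has the Gumbel joint law on a set of prior probability one. On a countable alphabet, a fully supported prior on positive distributions is rigid exactly when each sequence $(p_n/p_i)_n$ obeys a tail zero–one law. This separates familiar models. Dirichlet priors are rigid. Under stick-breaking Pitman–Yor priors with positive discount, a deletion-optimal sampler can have independent outputs on all but an arbitrarily small fraction of input pairs.

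Continuous spaces admit a stronger counterexample. On a countable alphabet, optimality under deletion of arbitrary sets implies truncation continuity and hence uniqueness. On a cube, it leaves the sampler free to choose its noise according to the score $\nabla\log p(x)$, which conditioning preserves almost everywhere. Densities whose ratio is arbitrarily close to one can then have agreement zero. Roughness can remove this freedom: Matérn log-density priors are rigid for smoothness $\nu\le1$, and are not rigid for $\nu>1$.

Both rigidity proofs begin by measuring a clock. We compare one alternative with many auxiliary alternatives and record the fraction that it beats. Exact marginals identify all moments of this fraction, and its negative logarithm is an exponential time. The construction shows which features of the input a clock can use. Zero–one laws then remove those features, while a single family of Poisson samplers exploits them whenever they remain random.

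## 2 RELATED WORK

**Deletion rigidity.** The closest work is Anonymous (2027). Its Theorem 6 states that an exact sampler on $\mathbb N$ has the Gumbel law if and only if it is deletion-optimal and continuous in probability under prefix truncation. Its counterexamples select independent label clocks using a tail statistic or a scale fixed by the tail. Our keyed races develop that idea. The representation of arbitrary samplers, the rigidity criteria and the continuous counterexample go beyond that work. Our proofs do not use its finite-alphabet theorem.

**Correlated sampling.** The continuous Gumbel race underlies A* sampling (Maddison et al., 2014) and the Poisson functional representation (Li & El Gamal, 2018). Agreement formulas for races appear in Moulton & Jiang (2018), Angel & Spinka (2019) and Li & Anantharam (2021), and we adapt their calculation in Section 5. Moulton and Jiang also prove Pareto optimality of discrete Gumbel agreement. Our hypotheses constrain only deletion pairs.

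**Choice representations.** Yellott (1977) identifies Gumbel noise within independent random utility models. We assume no utilities, and recover clocks from limiting frequencies in the manner of de Finetti's theorem. Example 6 adapts Fishburn's observation that choice probabilities need not identify a random ranking of four alternatives (Fishburn, 1998).

**Zero–one laws.** Our applications use classical tools: Hellinger products (Kakutani, 1948), scaling quasi-invariance of gamma processes (Tsilevich et al., 2001), the Pitman–Yor diversity (Pitman, 2006), and spectral analysis of Gaussian germ fields (Levinson & McKean, 1964). The appendices give the calculations we need.

## 3 PROBLEM SETUP

Let $X$ be $\mathbb N$ with counting measure or $[0,1]^d$ with Lebesgue measure. Give the set $\Delta(X)$ of probability densities its $L^1$ topology. An *exact sampler* is a jointly measurable map $F:\Delta(X)\times\Omega\to X$ such that $F(p)$ has density $p$ for every $p$. Unnormalized inputs are normalized before applying $F$. We use $\mathbb P$ and $\mathbb E$ for the seed, and write $a_F(p,q)=\mathbb P(F(p)=F(q))$.

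For a Borel set $B$ with $p(B)<1$, let $p^{-B}$ be $p$ conditioned on $X\setminus B$. Exactness gives

$$a_F(p,p^{-B})\le 1-p(B).\tag{1}$$

Agreement requires $F(p)\notin B$, so equality is equivalent to *heredity*:

$$F(p)\notin B\quad\Longrightarrow\quad F(p^{-B})=F(p)\qquad\text{almost surely}.\tag{2}$$

An exact sampler is *deletion-optimal* if equality holds whenever $B$ is a single label of $\mathbb N$, or a half-open dyadic subcube of $[0,1]^d$. It is *fully optimal* if equality holds for all Borel $B$.

The shared Gumbel sampler $G$ draws one unit-intensity Poisson process on $X\times(0,\infty)$. On input $p$, it returns the location of the point $(x,\gamma)$ minimizing $\gamma/p(x)$. It is fully optimal. On $\mathbb N$ it is the race $\operatorname{argmin}_i E_i/p_i$ with independent unit exponentials. On the cube we define $p(x)$ as the upper limit of the dyadic averages at $x$, or zero if this is infinite or undefined. This version is jointly Borel in $(p,x)$.

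We say that $F$ is *Gumbel on* $\mathcal S\subseteq\Delta(X)$ if $F$ and $G$ have the same joint output law on every finite list from $\mathcal S$. A Borel probability measure $\Pi$ on $\Delta(X)$ is *rigid* if every deletion-optimal sampler is Gumbel on some Borel set of $\Pi$-measure one. The set may depend on the sampler.

Unless stated otherwise, identities between random variables hold almost surely for each fixed choice of inputs.

## 4 TAIL RIGIDITY ON COUNTABLE ALPHABETS

A *tail function* is a Borel function of a summable nonnegative sequence that is unchanged when finitely many coordinates are altered. Let $\Delta^\circ$ be the set of strictly positive distributions on $\mathbb N$.

**Theorem 1 (Tail representation).** *Let $F$ be deletion-optimal on $\mathbb N$. There are jointly measurable clocks $S_i(z,\omega)\in[0,\infty]$, each a tail function of $z$ for every $\omega$, such that for every $p$,*

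$$F(p)\in\operatorname*{argmin}_{i:p_i>0}\frac{S_i(p/p_i)}{p_i}\qquad\text{almost surely}.\tag{3}$$

*For finite $B\subseteq\operatorname{supp}p$ and $t>0$, they satisfy*

$$\mathbb P\big(S_i(p/p_i)>tp_i\text{ for all }i\in B\big)=e^{-tp(B)}.\tag{4}$$

**Theorem 2 (Countable rigidity criterion).** *Every deletion-optimal sampler on $\mathbb N$ is Gumbel on a comeager subset of $\Delta(\mathbb N)$. If $\Pi$ has full topological support and $\Pi(\Delta^\circ)=1$, the following are equivalent:*

1. *$\Pi$ is rigid.*
2. *Every deletion-optimal $F$ satisfies $a_F(p,q)=a_G(p,q)$ for $\Pi\otimes\Pi$-almost every pair.*
3. *For every $i$ and every tail function $\Lambda$, the variable $\Lambda(p/p_i)$ is $\Pi$-almost surely constant.*

The criterion can be evaluated for standard priors. In the next table the generating variables are independent, and stick-breaking means $p_n=U_n\prod_{k<n}(1-U_k)$.

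**Corollary 3 (Sharp thresholds).** *The following priors are rigid exactly under the stated conditions.*

| Prior | Definition | Rigid exactly when |
|---|---|---|
| Dirichlet | $p_n\propto g_n$, with $g_n\sim\mathrm{Gamma}(\alpha_n,1)$, $\alpha_n>0$, $\sum\alpha_n<\infty$ | always |
| Gaussian logits | $p_n\propto e^{m_n+\sigma_nZ_n}$, almost surely summable, with $Z_n\sim N(0,1)$, $\sigma_n>0$ | $\sum\sigma_n^{-2}<\infty$ |
| Beta stick-breaking | $U_k\sim\mathrm{Beta}(1,\theta_k)$, with $\sum\theta_k^{-1}=\infty$ | $\sum\theta_k^{-2}=\infty$ |
| Pitman–Yor stick-breaking | $U_k\sim\mathrm{Beta}(1-\alpha,\theta+k\alpha)$, with $0\le\alpha<1$, $\theta>-\alpha$ | $\alpha=0$ |

*In each nonrigid case and for every $\eta>0$, some deletion-optimal sampler has $a_F<a_G$ on almost every pair, and independent outputs on a set of pairs of prior probability at least $1-\eta$.*

This section proves Theorem 1, the comeager assertion and $3\Rightarrow1$. The implication $1\Rightarrow2$ is immediate. Section 5 proves $2\Rightarrow3$, and Appendix A proves the corollary.

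### 4.1 From heredity to clocks

We state the main lemma abstractly so that it also applies to densities. Consider *items* $a$ with masses $\mu(a)>0$, and a symmetric compatibility relation between distinct items. A *menu* $M$ is a finite nonempty set of pairwise compatible items, with total mass $\mu(M)$. Assume the following.

- Each menu has a random winner $W(M)$, with $\mathbb P(W(M)=a)=\mu(a)/\mu(M)$ for $a\in M$.
- If $M'\subseteq M$ and $W(M)\in M'$, then $W(M')=W(M)$ almost surely.
- There are *probe* items $r_j(w)$ of mass $w$, for all $j\ge1$ and $w>0$. Probes with different indices are compatible, and each item is compatible with all probes of sufficiently large index.

Say that $a$ *beats* $b$ if they are compatible and $W(\{a,b\})=a$. Define

$$V_k(a,w)=2^{-k}\,\#\{2^k<j\le2^{k+1}:a\text{ beats }r_j(w)\},$$

$$V(a,w)=\limsup_k V_k(a,w),\qquad T(a)=-\log V(a,1).\tag{5}$$

**Lemma 4 (Probe clocks).** *For each $a$ and $w$, we have $V(a,w)=e^{-wT(a)}$ almost surely. The winner of a menu $M$ minimizes $T$ over $M$, and the minimum is exponential with rate $\mu(M)$.*

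*Proof.* A winner beats every other item of its menu. Conversely, an item that beats all the others must win, because a different winner would beat it. For $a\in M$ and distinct large indices $j_1,\dots,j_m$, it follows that

$$\mathbb P\big(W(M)=a,\ a\text{ beats }r_{j_l}(w_l)\text{ for all }l\big)=\frac{\mu(a)}{\mu(M)+\sum_l w_l}.\tag{6}$$

Take $M=\{a\}$ and fix $w$. For large indices, the probability $\beta_1$ of beating one probe and the probability $\beta_2$ of beating two do not depend on the indices. Hence, for large $k$,

$$\mathbb E(V_k-V_{k+1})^2=(\beta_1-\beta_2)(2^{-k}+2^{-k-1}).$$

The $L^1$ norms of these increments are summable, so $V_k$ converges almost surely. When a product of the averages is expanded, a vanishing fraction of its terms have repeated indices. Bounded convergence and (6) give

$$\mathbb E\Big[\mathbf 1\{W(M)=a\}\prod_l V(a,w_l)\Big]=\int_0^\infty\mu(a)e^{-\mu(M)t}\prod_l e^{-w_lt}\,dt.\tag{7}$$

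Mixed moments determine finite measures on a bounded cube. With $M=\{a\}$, equation (7) shows that $(V(a,1),V(a,w))$ has the law of $(e^{-\tau},e^{-w\tau})$, where $\tau$ is exponential with rate $\mu(a)$. This proves the first assertion. For general $M$, it gives

$$\mathbb P(W(M)=a,\ T(a)>t)=\frac{\mu(a)}{\mu(M)}e^{-\mu(M)t}.\tag{8}$$

Suppose that $a$ beats $b$, and that $b$ beats a probe of large index. Neither $b$ nor the probe can win the triple, so $a$ wins it and beats the probe. Thus $T(a)\le T(b)$ whenever $a$ beats $b$. The winner therefore minimizes $T$, and summing (8) over $a\in M$ finishes the proof. □

### 4.2 From clocks to the tail representation

Fix a summable nonnegative sequence $z$. For a nonzero, finitely supported weight vector $v$, consider the outputs $F(v+z\mathbf 1_{>N})$ with $N\ge\max\operatorname{supp}v$. Once an output lies in $\operatorname{supp}v$, heredity keeps it fixed for all larger $N$. The probability of lying there tends to one. Thus

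$$H_z(v)=\lim_{N\to\infty}F(v+z\mathbf 1_{>N})\tag{9}$$

exists in $\operatorname{supp}v$ almost surely. Where it does not, set it equal to the least label of that support.

Exactness and heredity pass to the limit. For every seed, $H_z(v)$ is a tail function of $z$ and satisfies $H_{cz}(cv)=H_z(v)$ for $c>0$.

Apply Lemma 4 to items $(i,u)$ of mass $u$, which are compatible when their labels differ. Use $H_z$ to choose winners and $(j,w)$ as probes. Denote the resulting quantities by $V^z$ and $T^z$. Scaling gives $V^{cz}((i,cu),c)=V^z((i,u),1)$, so

$$c\,T^{cz}(i,cu)=T^z(i,u).$$

Set $S_i(z)=T^z(i,1)$. By (5) and (9), this is jointly measurable and is a tail function for every seed. Taking $z=p$, $u=p_i$ and $c=1/p_i$ yields

$$T^p(i,p_i)=S_i(p/p_i)/p_i.$$

The exponential minimum in Lemma 4 is now (4). If $F(p)=k$, deleting any finite set of other labels preserves $k$. Hence $H_p(p\mathbf 1_{\le m})=k$ for every $m\ge k$, and $k$ minimizes $T^p(i,p_i)$ over the supported labels $i\le m$. Letting $m$ increase proves (3). □

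### 4.3 From trivial tails to one exponential field

It suffices to find a dense set $\mathcal S\subseteq\Delta^\circ$ and variables $E_i$ such that

$$S_i(p/p_i)=E_i\quad\text{almost surely, for each }p\in\mathcal S\text{ and }i\in\mathbb N.\tag{10}$$

Indeed, the vectors $(tp_i)_{i\le m}$ with $t>0$ and $p\in\mathcal S$ are dense in $(0,\infty)^m$. Equation (4) and monotonicity then give

$$\mathbb P(E_i>x_i\text{ for all }i\le m)=e^{-\sum_i x_i}$$

throughout that orthant. So the $E_i$ are independent unit exponentials. Ties have probability zero, and (3) is the Gumbel race on $\mathcal S$.

Assume condition 3 of Theorem 2. For each seed $\omega$, the function $p\mapsto S_i(p/p_i,\omega)$ is $\Pi$-almost surely a constant $E_i(\omega)$. This constant is measurable because $e^{-E_i}=\int e^{-S_i(p/p_i)}\,d\Pi(p)$. Fubini's theorem gives (10) on a Borel set of full measure. Full support makes that set dense, which proves $3\Rightarrow1$.

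For the comeager assertion we use the topological zero–one law (Kechris, 1995, Theorem 8.46). If a group of homeomorphisms of a Polish space has a dense orbit, every invariant Borel set is meager or comeager. Consequently, every invariant Borel real function is constant on a comeager set.

The space $\Delta^\circ$ is a dense $G_\delta$ in $\Delta(\mathbb N)$, and hence is Polish. Fix $i$. Consider the group that multiplies finitely many coordinates other than $i$ by positive constants and then renormalizes. It preserves $S_i(p/p_i)$. Its orbits are dense, since replacing the first $m$ coordinates of $p/p_i$ by those of $q/q_i$ gives a sequence converging to $q/q_i$ in $\ell^1$.

By joint measurability, the clocks involve only a countably generated $\sigma$-field of seed events. Choose a countable algebra generating it. For each event $A$ in this algebra and each $i$, the invariant Borel function

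$$p\longmapsto\mathbb E\big[\mathbf 1_Ae^{-S_i(p/p_i)}\big]$$

is constant on a comeager set. These integrals determine each clock up to a null set. Intersecting the countably many comeager sets therefore gives (10). □

## 5 KEYED RACES AND AGREEMENT LOSS

The converse direction turns information preserved by deletion into a choice of noise. The construction works on either space $X$.

A *key* is a Borel map $\chi:\Delta(X)\times X\to\mathbb R^k$. Draw a unit-intensity Poisson process of points $(x,m,\gamma)$ in $X\times\mathbb R^k\times(0,\infty)$. A point is *eligible* for $p$ if $p(x)>0$ and its mark $m$ lies in the window $\chi(p,x)+[0,1)^k$. Let $F_\chi(p)$ be the location of the eligible point minimizing $\gamma/p(x)$, with a fixed default if there is no unique minimizer. Enumerating the points shows that this is jointly measurable. A constant key gives the law of $G$.

**Lemma 5 (Keyed races).** *The sampler $F_\chi$ is exact and has the following properties.*

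1. *It attains (1) whenever $\chi(p^{-B},x)=\chi(p,x)$ for $p$-almost every $x\notin B$.*
2. *If $p,q$ are positive almost everywhere and their keys differ on a set of positive measure, then $a_{F_\chi}(p,q)<a_G(p,q)$.*
3. *If $\|\chi(p,x)-\chi(q,x)\|_\infty\ge1$ almost everywhere, the two outputs are independent.*

*Proof.* Every window has volume one. The eligible pairs $(x,\gamma/p(x))$ therefore form a Poisson process of intensity $p(x)\,dx\,dt$, whose first location has density $p$.

In part 1, deletion preserves eligibility outside $B$ and multiplies all surviving times by a common factor. In part 3, the outputs depend on disjoint regions of the Poisson process.

For part 2, first let $X=\mathbb N$. Let $E_j$ and $E'_j$ be the smallest eligible heights $\gamma$ at label $j$ for $p$ and $q$. These pairs are independent across labels and have unit-exponential marginals. Fix $i$, take fresh independent unit exponentials $\xi_j$, and put

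$$A=\inf_{j\ne i}\frac{p_i\xi_j}{p_j},\qquad A'=\inf_{j\ne i}\frac{q_i\xi_j}{q_j}.$$

Both lie in $(0,\infty)$ almost surely. Since $\mathbb P(E_j>s,E'_j>t)\le e^{-\max(s,t)}$, conditioning on $(E_i,E'_i)$ gives

$$\begin{aligned}\mathbb P(F_\chi(p)=F_\chi(q)=i)&\le\mathbb P(E_i\le A,\ E'_i\le A')\\&\le\mathbb E\big[1-e^{-\min(A,A')}\big]=\mathbb P(G(p)=G(q)=i).\end{aligned}$$

If the keys at $i$ differ, each window has positive volume outside the other. For all $s,t>0$, both $\{E_i\le s,E'_i>t\}$ and $\{E_i>s,E'_i\le t\}$ then have positive probability. The second inequality is therefore strict at that label. Sum over $i$.

On the cube, distinct points have distinct locations, so agreement requires one point to win both races. Let $o(x)\le1$ be the overlap volume of the two windows, and set

$$D(x)=\int_X\max\Big\{\frac{p(y)}{p(x)},\frac{q(y)}{q(x)}\Big\}\,dy.$$

Then $1/p(x)\le D(x)<\infty$ almost everywhere. A point at $(x,m,\gamma)$ that is eligible for both inputs wins both races precisely when a region of intensity at least $\gamma D(x)$ is empty. For a constant key the intensity equals $\gamma D(x)$. Integrating the void probability over the candidate point, by the Mecke formula, gives

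$$a_{F_\chi}(p,q)\le\int_X\frac{o(x)}{D(x)}\,dx,\qquad a_G(p,q)=\int_X\frac{dx}{D(x)}.\tag{11}$$

Since $o(x)<1$ wherever the keys differ, part 2 follows. □

### 5.1 Necessity of trivial tails

Given real tail functions $\Lambda_i$, use the key

$$\chi(p,i)=\Lambda_i(p/p_i),\tag{12}$$

with value zero when $p_i=0$. Deleting another label changes only one coordinate of $p/p_i$, so $F_\chi$ is deletion-optimal.

If condition 3 of Theorem 2 fails, we can choose a bounded $\Lambda_i$ for which (12) is nonconstant under $\Pi$. Two independent inputs then have different keys with positive probability. Lemma 5 contradicts condition 2, completing the proof of Theorem 2. □

The exceptional set in that theorem must depend on the sampler. If $p,q\in\Delta^\circ$ and the sequences $p/p_i$ and $q/q_i$ eventually agree for every $i$, then all ratios $p_i/q_i$ are equal, so $p=q$. Thus every pair of distinct positive inputs is separated by some key (12), and loses agreement under that sampler.

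### 5.2 The clocks need not be independent

A keyed race on $\mathbb N$ has independent label clocks at each fixed input. Theorem 1 cannot be strengthened to assert this.

**Example 6.** Take independent unit exponentials $E_1,\dots,E_4$. On the event $\max(E_1,E_2)<\min(E_3,E_4)$, exchange the last two if needed so that their order matches that of the first two. Call the resulting clocks $E'_i$.

For every nonempty $B\subseteq\{1,2,3,4\}$, the minimum over $B$ and its label keep their joint law. If $B$ meets $\{1,2\}$, the exchange affects neither. Otherwise, use that the order of $E_1,E_2$ is a fair coin independent of both unordered pairs, so that $(E'_3,E'_4)$ has the law of $(E_3,E_4)$.

Let a label $i\le4$ use $E'_i$ when $p_n/p_i=2^{-n}$ eventually. In every other case, let a label use its own independent unit exponential. The labels using primed clocks have equal weights, so the race is exact. Deletions preserve all surviving clocks, so it is deletion-optimal.

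At $p\propto(1,1,1,1,2^{-5},2^{-6},\dots)$, the event

$$F(p)=1,\qquad F(p^{-\{1\}})=2,\qquad F(p^{-\{1,2\}})=4$$

has probability zero, although independent exponential clocks give it positive probability. The Gumbel law can therefore fail among the finite deletions of a single input.

## 6 THE CONTINUOUS SMOOTHNESS BOUNDARY

Now let $X=[0,1]^d$, with $d\ge1$. A fully optimal sampler is continuous in probability along every sequence of truncations whose omitted mass tends to zero. On $\mathbb N$ this forces the Gumbel law. On the cube it does not.

**Theorem 7 (Full optimality without rigidity).** *There are fully optimal samplers $F_\kappa$, for $\kappa\ge1$, with the following properties.*

1. *For all distinct positive $C^1$ densities $p,q$, we have $a_{F_\kappa}(p,q)<a_G(p,q)$.*
2. *For every positive $C^1$ density $p$ and $\eta>0$, there is a Lipschitz density $q$ with $e^{-\eta}\le q/p\le e^\eta$ such that $a_G(p,q)\ge e^{-\eta}$ and $a_{F_\kappa}(p,q)=0$.*

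To locate the boundary, consider a prior on positive continuous densities. For a dyadic cube $Q$, let $\mathcal G_Q$ be the $\sigma$-field generated by the conditional density $p(\cdot\mid Q)$. Write $Q_n(x)$ for the level-$n$ cube containing $x$. The fields $\mathcal G_{Q_n(x)}$ decrease to the *germ field* $\mathcal G_x$. It records the shape of $p$ arbitrarily near $x$, up to a constant factor.

**Theorem 8 (Continuous rigidity criterion).** *For a prior $\Pi$ on positive continuous densities on $[0,1]^d$, the following are equivalent:*

1. *$\Pi$ is rigid.*
2. *Every deletion-optimal $F$ satisfies $a_F=a_G$ on $\Pi\otimes\Pi$-almost every pair.*
3. *$\mathcal G_x$ is $\Pi$-trivial for Lebesgue-almost every $x$.*

**Corollary 9 (Matérn threshold).** *Let $p\propto e^\phi$ on $[0,1]^d$, where $\phi$ is a continuous centered stationary Gaussian field with spectral density proportional to $(b^2+|\xi|^2)^{-\nu-d/2}$, for $b,\nu>0$. This prior is rigid if and only if $\nu\le1$. For $\nu>1$, the fully optimal samplers $F_\kappa$ lose agreement on almost every pair, and their mean agreement tends to zero as $\kappa\to\infty$.*

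The threshold is thus the same whether optimality is required for dyadic cubes or for all Borel sets. Appendix B proves the corollary.

### 6.1 The score survives conditioning

Call $s\in\mathbb R^d$ an *approximate score* of $p$ at $x$ if $p(x)>0$ and, for every $\varepsilon>0$, the set

$$\{y:p(y)>0,\ |\log p(y)-\log p(x)-s\cdot(y-x)|\le\varepsilon|y-x|\}\tag{13}$$

has Lebesgue density one at $x$. There is at most one such vector, because two different vectors give incompatible inequalities on a cone. Denote it by $s_p(x)$, with value zero if none exists.

This map is jointly Borel. The volume of (13) inside a ball about $x$ is Borel in $(p,x,s)$ by Fubini's theorem. Rational tolerances and radii suffice to test density one. The valid triples therefore form a Borel graph, and the Lusin–Souslin theorem, which states that injective Borel images of Borel sets in Polish spaces are Borel, gives the claim.

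Fix $p$ and a Borel set $B$ with $p(B)<1$. Almost every $x\notin B$ is a density point of $X\setminus B$ and satisfies $p^{-B}(x)=p(x)/(1-p(B))$. At such a point, the sets (13) for $p$ and $p^{-B}$ differ only within $B$ and a null set. Hence $s_{p^{-B}}(x)=s_p(x)$.

Let $F_\kappa$ be the keyed race with $\chi(p,x)=\kappa s_p(x)$. It is fully optimal by Lemma 5. For a positive $C^1$ density, $s_p=\nabla\log p$ in the interior. Distinct normalized densities have different scores on a nonempty open set, which proves part 1 of Theorem 7.

For part 2, take

$$q(x)\propto p(x)\exp\big(\operatorname{dist}(x_1,\eta\mathbb Z)\big).$$

The oscillation of $\log(q/p)$ is at most $\eta/2$. This gives the ratio bound and $D(x)\le e^\eta/p(x)$, so $a_G(p,q)\ge e^{-\eta}$ by (11). However, $s_q-s_p=\pm e_1$ almost everywhere. The outputs of $F_\kappa$ are independent and atomless, so they agree with probability zero. □

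### 6.2 From an arbitrary sampler to local clocks

Let $F$ be deletion-optimal. Call a dyadic cube *admissible* if it does not contain the origin. An item is a pair $(Q,g)$, where $Q$ is admissible and $g\ge0$ is a nonzero integrable function supported in $Q$. Its mass is $\int g$. Items are compatible when their cubes are disjoint, and the winner of a menu is the item whose cube contains $F(\sum g)$.

For probes, use constant functions of mass $w$ on the cubes $[2^{-j},2^{1-j})^d$. These cubes are disjoint, and each admissible cube meets only finitely many of them. Lemma 4 applies, and its clocks have three further properties.

First, $T(Q,cg)=T(Q,g)/c$. Indeed, scaling both an item and its probes by $c$ preserves every comparison.

Second, suppose $Q$ is partitioned into finitely many dyadic cubes $Q_l$, each of positive $g$-mass. By heredity, $(Q,g)$ beats a probe of large index exactly when the winner among the pieces beats it. Thus

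$$T(Q,g)=\min_l T(Q_l,g\mathbf 1_{Q_l}).$$

Third, compatible items have independent clocks, because

$$\mathbb P\big(T(Q_l,g_l)>t_l\text{ for all }l\big)=\mathbb P\big(\min_lT(Q_l,t_lg_l)>1\big)=e^{-\sum_lt_l\int g_l}.$$

Fix a positive continuous $p$. Write $T_Q=T(Q,p\mathbf 1_Q)$, and let $\bar p_n$ be the step function of its level-$n$ averages. For an admissible cube $K$ and $m\ge n\ge\operatorname{level}(K)$, the first two properties give

$$T(K,\mathbf 1_Kp/\bar p_n)=\min_{Q\subseteq K,\ \operatorname{level}(Q)=m}\bar p_n|_Q\;T_Q.\tag{14}$$

Since $\log\bar p_n$ converges uniformly, the logarithms of these variables form a Cauchy sequence almost surely. Define

$$\Gamma_K(p)=\limsup_nT(K,\mathbf 1_Kp/\bar p_n).$$

This is a jointly measurable function of the seed and $p(\cdot\mid K)$.

The function $\mathbf 1_Kp/\bar p_n$ has mass equal to the volume $|K|$. Passing to the limit, the variables $\Gamma_K(p)$ at any one level are independent exponentials with rates $|K|$, and each is the minimum over its children. These facts determine the law of the whole array $\Gamma(p)$. In particular, that law depends on neither $F$ nor $p$.

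The array also determines the output. Equation (14) implies $(\inf_Qp)T_Q\le\Gamma_Q(p)\le(\sup_Qp)T_Q$, and hence

$$T_K=\lim_n\ \min_{Q\subseteq K,\ \operatorname{level}(Q)=n}\frac{\Gamma_Q(p)}{\bar p_n|_Q}.$$

Almost surely, $F(p)$ lies outside $[0,2^{-n})^d$ for all large $n$. Deleting that corner cube preserves the output, so $F(p)$ lies in the admissible level-$n$ cube minimizing $T_Q$. The minimizer is unique by independence, and its center converges to $F(p)$. Therefore

$$F(p)=\Psi(p,\Gamma(p))\tag{15}$$

for one measurable map $\Psi$ that does not depend on $F$.

### 6.3 From trivial germs to one array

Assume condition 3 of Theorem 8. We show that, for almost every seed, the array does not vary with $p$ outside a prior-null set. Fix an admissible $K$ and $s>0$, and count the early clocks:

$$C_n(p)=\sum_{Q\subseteq K,\ \operatorname{level}(Q)=n}\mathbf 1\{\Gamma_Q(p)\le s\}.$$

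Every counted cube has a counted child, and $\mathbb P(\Gamma_Q(p)\le s)\le s|Q|$. Thus $C_n$ increases to a limit $C$ in $L^1(\Pi\otimes\mathbb P)$. Moreover, $C(p)\ge1$ exactly when $\Gamma_K(p)\le s$.

Let $Z(p)$ be bounded with prior mean zero. For a fixed seed, the summand indexed by $Q$ is $\mathcal G_Q$-measurable. We may therefore replace $Z$ by its conditional expectation in that summand. Taking absolute values and then averaging over the seed gives

$$\begin{aligned}\mathbb E\,\big|\mathbb E_\Pi[ZC_n]\big|&\le\sum_Q\mathbb E_\Pi\Big[\big|\mathbb E_\Pi[Z\mid\mathcal G_Q]\big|\;\mathbb P(\Gamma_Q(p)\le s)\Big]\\&\le s\int_K\mathbb E_\Pi\big|\mathbb E_\Pi[Z\mid\mathcal G_{Q_n(x)}]\big|\,dx.\end{aligned}\tag{16}$$

By reverse martingale convergence, the integrand tends to zero wherever $\mathcal G_x$ is trivial. Dominated convergence yields $\mathbb E_\Pi[ZC]=0$ for almost every seed.

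Apply this to $Z=\mathbf 1_A-\Pi(A)$, with $A$ in a countable algebra generating the Borel sets of inputs. For almost every seed, $C(p)$ is then $\Pi$-almost surely constant. Letting $s$ range over the positive rationals and $K$ over the admissible cubes gives the same conclusion for $\Gamma(p)$. By Fubini's theorem, there is one random array $\Gamma$ such that $\Gamma(p)=\Gamma$ almost surely for each $p$ in a Borel set of full measure.

The same argument applies to $G$, and its array has the same law. On the intersection of the two full-measure sets, (15) identifies all finite-dimensional output laws. This proves $3\Rightarrow1$, and $1\Rightarrow2$ is immediate.

Finally, suppose condition 3 fails. For some $A$ in the countable generating algebra, $\Pi(A\mid\mathcal G_x)$ is then nonconstant for a set of $x$ of positive measure. Choose Borel $[0,1]$-valued versions $h_Q(p(\cdot\mid Q))$ of $\Pi(A\mid\mathcal G_Q)$, with value zero when $p(Q)=0$. Define

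$$\chi(p,x)=\limsup_n h_{Q_n(x)}\big(p(\cdot\mid Q_n(x))\big).$$

Deleting a dyadic cube that does not contain $x$ leaves all sufficiently late terms unchanged. Hence $F_\chi$ is deletion-optimal. Reverse martingale convergence identifies $\chi(\cdot,x)$ with $\Pi(A\mid\mathcal G_x)$. By Fubini's theorem, a positive-measure set of input pairs have keys that differ on a positive-measure set of locations. Lemma 5 contradicts condition 2. □

## 7 LIMITATIONS

The countable criterion assumes a fully supported prior on positive distributions, and the continuous criterion assumes positive continuous densities. The latter is exact for dyadic deletions. For fully optimal samplers, trivial germs remain sufficient, but we do not prove them necessary for general priors. All rigidity arguments use joint measurability in the input and the seed. They concern exact optimality on infinite spaces and give no rates for approximate optimality or finite discretizations.

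## 8 CONCLUSION

Deletion optimality yields a race representation on countable alphabets and for positive continuous densities on a cube. What remains free is the information that its clocks can read: relative tails in the first setting, and local density shapes in the second. For the classes of priors considered here, the Gumbel law is forced almost everywhere exactly when this information is deterministic. Keyed races supply the matching counterexamples, placing the boundary at discount zero for Pitman–Yor stick-breaking and at smoothness one for Matérn log-densities.

## A TAIL CALCULATIONS FOR COUNTABLE PRIORS

Expectations in the appendices refer to the prior.

Each prior in Corollary 3 is concentrated on $\Delta^\circ$. The $\ell^1$ and coordinatewise topologies agree on the simplex, so full support can be checked on finite prefixes. For independent weights, the prefix weights have positive joint density and are independent of the finite remaining sum. For stick-breaking, the first $m$ sticks have positive joint density on $(0,1)^m$. Thus Theorem 2 applies in every case.

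For stick-breaking priors, write $Y_k=-\log(1-U_k)$.

### A.1 Priors whose tails hide the scale

Fix $m\ge i$. In each model,

$$(p_n/p_i)_{n>m}=c\,(w_n)_{n>m},$$

where $c>0$ depends on the first $m$ generating variables and $w$ depends on the others. It suffices to prove that, for every constant $c>0$,

$$d_{\mathrm{TV}}\big(\mathcal L((cw_n)_{n>N}),\ \mathcal L((w_n)_{n>N})\big)\longrightarrow0.\tag{17}$$

Indeed, (17) makes the conditional expectation of any bounded tail function of $p/p_i$, given the first $m$ variables, constant. Martingale convergence as $m\to\infty$ then gives condition 3.

For Dirichlet weights and Gaussian logits, the Hellinger affinities of the two laws in (17) are, respectively,

$$\Big(\frac{2\sqrt c}{1+c}\Big)^{\sum_{n>N}\alpha_n}\qquad\text{and}\qquad\exp\Big(-\frac{(\log c)^2}{8}\sum_{n>N}\sigma_n^{-2}\Big).$$

Under the stated summability conditions they tend to one, proving (17).

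For $\mathrm{Beta}(1,\theta_k)$ sticks, $Y_k$ is exponential with rate $\theta_k$. The sequence $(w_n)_{n>N}$ is $\exp(-\sum_{m<k\le N}Y_k)$ times an independent sequence. The sum has a log-concave, hence unimodal, density $h_N$. The distance in (17) is therefore at most $|\log c|\,\|h_N\|_\infty$. For $N\ge m+2$, Fourier inversion gives

$$\|h_N\|_\infty\le\frac1{2\pi}\int_{\mathbb R}\prod_{m<k\le N}(1+t^2/\theta_k^2)^{-1/2}\,dt.$$

If $\sum\theta_k^{-2}=\infty$, this tends to zero by dominated convergence. Constant $\theta_k$ covers the Pitman–Yor case $\alpha=0$.

### A.2 Priors whose tails reveal the scale

In each remaining case we find a tail function $\Lambda$ such that $\Lambda(p/p_i)$ is atomless for every $i$. Set $\Lambda=0$ wherever its defining limit does not exist finitely.

For Gaussian logits with $\sum\sigma_n^{-2}=\infty$, take

$$\Lambda(z)=\lim_N\frac{\sum_{n\le N,\ z_n>0}\sigma_n^{-2}(\log z_n-m_n)}{\sum_{n\le N}\sigma_n^{-2}}.$$

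The denominator diverges, so this is a tail function. The sums $\sum_{n\le N}Z_n/\sigma_n$ have the joint law of Brownian motion at the times $\sum_{n\le N}\sigma_n^{-2}$. The Brownian strong law gives $\Lambda(p/p_i)=-m_i-\sigma_iZ_i$, which is atomless.

The remaining stick-breaking priors satisfy $\sum_k\operatorname{Var}Y_k<\infty$. For $\mathrm{Beta}(1,\theta_k)$ sticks the variance is $\theta_k^{-2}$. For Pitman–Yor with $\alpha>0$ it is

$$\psi_1(\theta+k\alpha)-\psi_1(\theta+k\alpha+1-\alpha)=O(k^{-2}),$$

where $\psi_1$ is the trigamma function. Thus $\sum_k(Y_k-\mathbb EY_k)$ converges almost surely. Define

$$\Lambda(z)=\lim_N\Big(\log\sum_{n>N}z_n+\sum_{k\le N}\mathbb EY_k\Big).$$

Since $\sum_{n>N}p_n=\exp(-\sum_{k\le N}Y_k)$, we obtain

$$\Lambda(p/p_i)=-\log p_i-\sum_k(Y_k-\mathbb EY_k).$$

The summand $Y_{i+1}$ has a density and is independent of all the other terms, so this variable is atomless.

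In either case, choose $\kappa_i>0$ so that independent inputs $p,q$ satisfy

$$\kappa_i\,|\Lambda(p/p_i)-\Lambda(q/q_i)|<1$$

with probability at most $\eta2^{-i}$. Use (12) with $\Lambda_i=\kappa_i\Lambda$. The keys differ for almost every pair, and with probability at least $1-\eta$ they differ by at least one at every label. Lemma 5 completes the proof of Corollary 3. □

## B GERMS OF MATÉRN FIELDS

Let $\rho$ be the spectral density in Corollary 9.

### B.1 Smoothness at most one

Suppose $\nu\le1$. By stationarity, it suffices to study the increments of $\phi$ near the origin of $\mathbb R^d$. Let $\mathcal H_\varepsilon$ be the closed linear span of $\phi(y)-\phi(0)$ for $|y|\le\varepsilon$. We claim that $\bigcap_\varepsilon\mathcal H_\varepsilon=\{0\}$.

The spectral isometry sends $\phi(y)$ to $e^{iy\cdot\xi}\in L^2(\rho)$. Let $u$ represent an element of the intersection, and write a Schwartz function as $h(y)=\int e^{iy\cdot\xi}\widehat h(\xi)\,d\xi$. Since $1/\rho$ has polynomial growth, $u$ is a tempered distribution, and pairing with $\widehat h$ is continuous on $L^2(\rho)$. If $h$ is constant near zero, this pairing annihilates the generators of $\mathcal H_\varepsilon$ for small $\varepsilon$. Hence

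$$\int u(\xi)\widehat h(\xi)\,d\xi=0\qquad\text{whenever }h\text{ is constant near }0.\tag{18}$$

In particular, the Fourier transform of $u$ is supported at the origin, so $u$ is a polynomial. A polynomial of degree $k$ lies in $L^2(\rho)$ only if $\int_1^\infty r^{2k-2\nu-1}\,dr<\infty$, which requires $k<\nu$. Thus $u$ is constant. Taking $h=1$ near zero in (18) shows that $u=0$.

The orthogonal projections $P_\varepsilon$ onto $\mathcal H_\varepsilon$ therefore tend strongly to zero. For every real finite linear combination $Y$ of field values,

$$\mathbb E[e^{iY}\mid\sigma(\mathcal H_\varepsilon)]=\exp\Big(iP_\varepsilon Y-\tfrac12\|Y-P_\varepsilon Y\|_2^2\Big)\longrightarrow\mathbb Ee^{iY}\quad\text{in }L^2.$$

These exponentials span a dense subspace of $L^2(\sigma(\phi))$, so $\bigcap_\varepsilon\sigma(\mathcal H_\varepsilon)$ is trivial. The conditional density on $Q_n(x)$ depends only on the increments of $\phi$ within that cube. Every $\mathcal G_x$ is therefore trivial, and Theorem 8 gives rigidity.

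### B.2 Smoothness above one

Suppose $\nu>1$, and choose $0<\beta<\min(1,\nu-1)$. Then $\int|\xi|^{2+2\beta}\rho(\xi)\,d\xi<\infty$. The mean-square gradient exists and satisfies

$$\mathbb E|\nabla\phi(x)-\nabla\phi(y)|^2\le C|x-y|^{2\beta}.$$

Gaussian moment bounds and Kolmogorov's continuity theorem give $C^1$ sample paths. At each $x$, the score $\nabla\phi(x)$ is a nondegenerate Gaussian vector. By Fubini's theorem, two independent inputs almost surely have different scores at almost every location. Theorem 7 gives $a_{F_\kappa}<a_G$ on almost every pair, so the prior is not rigid.

Finally, (11) and $D(x)\ge1/p(x)$ imply

$$a_{F_\kappa}(p,q)\le\int_Xp(x)\,\mathbf 1\{\kappa\|s_p(x)-s_q(x)\|_\infty<1\}\,dx.$$

Dominated convergence shows that the prior mean of the right side tends to zero as $\kappa\to\infty$. This proves Corollary 9. □
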